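\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Nat}[1]{\mathbb{N}_{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\code}[1]{\mathcal{#1}}
\newcommand{\const}[1]{\mathsf{#1}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Clin}{\const{C}^{\mathrm{lin}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Nonlinearity Helps: The Price of Linear Private Information Retrieval Protocols for Coded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) from noncolluding nodes that store files with a given linear code. We show that linear protocols can be arbitrarily far from optimal. For every $\epsilon>0$, there is an explicit code over a large prime field for which a nonlinear protocol has rate at least $1-\epsilon$, while every linear protocol has rate at most $\epsilon$ once the number of files is large. We also find the worst case exactly. Over all codes of dimension $k\geq3$ and minimum distance at least two, the supremum of the ratio between the asymptotic PIR capacity and its linear counterpart is $\max_{\kappa\in\mathbb{N}}\frac{k(\kappa+1)}{k+\kappa(\kappa+1)}=\frac12\sqrt{k}+O(1)$. Finally, for every weight hierarchy, we determine the asymptotic PIR capacity of a random chained code with that hierarchy, in the limit of large field size.
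\end{abstract}

\section{Introduction}

In private information retrieval (PIR), introduced by Chor \emph{et al.} \cite{CGKS}, a user obtains a file from a set of storage nodes while hiding its index from each of them. In a coded distributed storage system (DSS), each file is spread over $n$ nodes by an $[n,k]$ linear code \cite{CHY,TGE}. The PIR rate is the file size divided by the total download, and its supremum is the PIR capacity.

For noncolluding nodes, the capacity was found by Sun and Jafar for replication \cite{SJ17} and by Banawan and Ulukus for maximum distance separable (MDS) codes \cite{BU}. Kumar \emph{et al.} \cite{KLRG} reached the MDS-PIR capacity with a class of non-MDS codes. Lin, Kumar, Rosnes, and Graell i Amat \cite{LKRG,LKRGlong} proved the matching converse for that class and asked for the capacity of an arbitrary linear code. For codes outside the class they gave three asymmetric protocols, Protocols~A, B, and C, without a converse.

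All these protocols are linear: each node returns linear combinations of its stored symbols. Linearity is also assumed in several converse bounds for coded PIR, e.g., in \cite{HFLH}. Nonlinear codes are known to reduce the storage overhead when storage and retrieval are designed together \cite{SJ18,TSC}. To our knowledge, however, no linear storage code was known for which nonlinear responses increase the PIR capacity.

In this paper, we show that the question of \cite{LKRG} cannot be answered with linear protocols. We first prove a converse for every linear code (Theorem~\ref{thm:converse}). We then introduce Protocol~D, which has perfect privacy and zero error, and in which the nodes return rounded multiples of linear combinations (Theorem~\ref{thm:D}). For explicit codes over large prime fields and sufficiently many files, its rate is close to one while the rate of every linear protocol is close to zero (Theorem~\ref{thm:explicit} and Corollary~\ref{cor:extreme}). For each dimension $k\geq3$, we determine the exact worst-case loss of linear protocols as the number of files tends to infinity (Theorem~\ref{thm:price}). Lastly, we show that Protocol~D approaches the converse for random chained codes over large fields. This gives their asymptotic capacity as an explicit function of the generalized Hamming weights (Theorem~\ref{thm:generic}).

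The gain comes from a link with node repair. To cancel the interference at poorly protected nodes, the user has to rebuild symbols from the other nodes. We therefore borrow several ideas from the repair literature. Dual codewords and traces were used in this way by Guruswami and Wootters \cite{GW}. Rounding over prime fields is due to Con and Tamo \cite{CT}, who showed that nonlinear repair of Reed--Solomon codes can beat linear repair. Our choice of evaluation points is modeled on \cite{CT,TYB}. For random codes we use the monomial alignment of Cadambe and Jafar \cite{CJ}, which was adapted to repair in \cite{CJMRS} and to integer combinations in \cite{MOMK}.

\section{Preliminaries and System Model}

\subsection{Notation and Definitions}

We write $\mathbb{N}$ for the positive integers and $\Nat{a}=\{1,\ldots,a\}$, with $\Nat{0}=\emptyset$. For a real vector $\bm{x}$, we put $x(\set{S})=\sum_{l\in\set{S}}x_l$. The entropy $\HH(\cdot)$ is in $q$-ary units, and $\langle\cdot,\cdot\rangle$ is the standard bilinear form.

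Let $\code{C}$ be an $[n,k]$ code over $\GF(q)$, with dual $\code{C}^\perp$. The support of a vector or of a subcode is denoted by $\chi(\cdot)$. An \emph{information set} of a subcode $\code{D}$ is a set of $\dim\code{D}$ coordinates on which the restriction of $\code{D}$ is injective. A set of coordinates is \emph{independent} if it lies in an information set of $\code{C}$. In particular, the information sets of any subcode are independent. The generalized Hamming weight $d_s^{\code{C}}$ is the least support size of an $s$-dimensional subcode, and $(d_1^{\code{C}},\ldots,d_k^{\code{C}})$ is the \emph{weight hierarchy} \cite{Wei}. We define
\begin{equation*}
\rho(\code{C})=\max_{s\in\Nat{k}}\ s/d_s^{\code{C}} .
\end{equation*}
Note that $\rho(\code{C})<1$ if and only if $d_1^{\code{C}}\geq2$.

\subsection{System and Privacy Model}

We use the model of \cite{LKRG}. The files $\bm{X}^{(1)},\ldots,\bm{X}^{(f)}$ are independent and uniform $\beta\times k$ matrices over $\GF(q)$. Each of the $\beta f$ rows, or stripes, is encoded by $\code{C}$, and node $l$ keeps the $l$-th symbol of every codeword. We abbreviate the first $j$ files by $\bm{X}^{\leq j}$, and the first $j-1$ files by $\bm{X}^{<j}$.

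To obtain file $m$, the user draws queries $Q=(Q_1,\ldots,Q_n)$ independently of the files. Node $l$ returns a string $A_l$ over $\GF(q)$. This string is a function of $Q_l$ and the content of the node, and its length is determined by $Q_l$. We write $A=(A_1,\ldots,A_n)$.

\begin{definition}
A \emph{PIR protocol} satisfies two conditions.
\begin{enumerate}
\item Privacy: for each $l$, the distribution of $Q_l$ does not depend on $m$.
\item Recovery: $Q$ and $A$ determine $\bm{X}^{(m)}$.
\end{enumerate}
It is \emph{linear} if, for each $l$ and each value of $Q_l$, the response $A_l$ is a $\GF(q)$-linear function of the content of node $l$.
\end{definition}

A linear protocol may use any number of stripes, any query distribution, and any decoder.

\subsection{PIR Rate and Capacity}

Let $\const{D}_l$ be the expected length of $A_l$, and let $\const{D}=\sum_l\const{D}_l$. The PIR rate is $\beta k/\const{D}$. A protocol is \emph{symmetric} if all $\const{D}_l$ are equal. The capacity $\const{C}_f(\code{C})$ is the supremum of the rate over all $\beta$ and all protocols, and $\Clin_f(\code{C})$ is the supremum over linear protocols. Both are nonincreasing in $f$, since a file can be set to zero. Their limits, the \emph{asymptotic} capacities, are denoted by $\const{C}_\infty(\code{C})$ and $\Clin_\infty(\code{C})$. For MDS codes, both equal $1-k/n$ \cite{BU}.

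\subsection{Known Linear Protocols}

\begin{theorem}[{\cite{KLRG}, \cite[Sec.~IV-B]{LKRG}}]\label{thm:known}
Suppose that there is a $\nu\times n$ binary matrix with all column weights equal to $\kappa<\nu$, in which the support of each row contains an information set of $\code{C}$. Then, for every $f$, a symmetric linear protocol achieves the rate $\frac{(\nu-\kappa)k}{\kappa n}$, and the linear Protocol~A achieves the rate $1-\frac{\kappa}{\nu}$.
\end{theorem}

\begin{lemma}\label{lem:packing}
If $\rho(\code{C})=\kappa/\nu$ with $\kappa,\nu\in\mathbb{N}$, then $\code{C}$ has $\nu$ information sets, not necessarily distinct, that cover each coordinate at most $\kappa$ times.
\end{lemma}
\begin{IEEEproof}
By Edmonds' theorem \cite{Edm}, a matroid on $E$ has $\nu$ disjoint bases if and only if $|F|\geq\nu(\rank E-\rank(E\setminus F))$ for all $F\subseteq E$. Let $E$ consist of $\kappa$ copies of each column of a generator matrix. Given $F$, let $\set{S}$ be the set of coordinates with all copies in $F$. The drop in rank is the dimension of the subcode of words supported in $\set{S}$. This is at most $\kappa|\set{S}|/\nu\leq|F|/\nu$.
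\end{IEEEproof}

Padding the incidence matrix of these sets with ones shows that, if $d_1^{\code{C}}\geq2$, the protocols of Theorem~\ref{thm:known} achieve
\begin{equation}\label{eq:known}
\const{R}_{\mathsf{S}}=\frac{k}{n}\cdot\frac{1-\rho(\code{C})}{\rho(\code{C})}
\quad\text{and}\quad
\const{R}_{\mathsf{A}}=1-\rho(\code{C}).
\end{equation}

\section{A Converse for Arbitrary Linear Codes}

In this section, we apply the file-by-file argument of \cite{SJ17,BU,LKRGlong} to all subcodes at once. Let $\Delta(\code{C})$ be the minimum of $x(\Nat{n})$ over all $\bm{x}\in\mathbb{R}_{\geq0}^n$ such that
\begin{equation}\label{eq:cut}
x\bigl(\chi(\code{D})\setminus\set{I}\bigr)\geq\dim\code{D}
\end{equation}
for every subcode $\code{D}$ and every information set $\set{I}$ of $\code{D}$. Such an $\bm{x}$ exists unless $d_1^{\code{C}}=1$, in which case we put $\Delta(\code{C})=\infty$.

\begin{theorem}\label{thm:converse}
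For every $[n,k]$ code $\code{C}$ and every $f$,
\begin{equation*}
\const{C}_f(\code{C})\leq\frac{k}{\Delta(\code{C})}+\frac{k}{f}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Fix a protocol, and let $\delta=\const{D}/\beta$, so that the rate is $k/\delta$. For $0\leq j\leq f$, put
\begin{equation}\label{eq:xj}
x_l^{(j)}=\tfrac1\beta\HH(A_l\mid Q,\bm{X}^{\leq j})=\tfrac1\beta\HH(A_l\mid Q_l,\bm{X}^{\leq j}).
\end{equation}
By privacy, this number does not depend on the requested file. Also, $x_l^{(j)}\leq\const{D}_l/\beta$ and $x_l^{(f)}=0$.

Fix $\code{D}\neq\{\bm{0}\}$ and $\set{I}$, and let $\set{S}=\chi(\code{D})$. Let $Y$ list the cosets modulo $\code{D}$ of all stored codewords. Then $Y$ determines the content of each node outside $\set{S}$. If file $j$ is requested, recovery gives
\begin{align*}
\beta x^{(j-1)}(\set{S})&\geq\HH(A\mid Q,Y,\bm{X}^{<j})\\
&=\beta\dim\code{D}+\HH(A\mid Q,Y,\bm{X}^{\leq j})\\
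&\geq\beta\dim\code{D}+\beta x^{(j)}(\set{I}).
\end{align*}
For the last step, note that a codeword corresponds bijectively to the pair formed by its coset and its restriction to $\set{I}$. Hence, given $(Q,Y,\bm{X}^{\leq j})$, the symbols of files $j+1,\ldots,f$ at the nodes of $\set{I}$ are still independent and uniform.

Let $\bar{\bm{x}}=\frac1f\sum_{j=0}^{f-1}\bm{x}^{(j)}$. Averaging over $j\in\Nat{f}$ yields
\begin{equation}\label{eq:avg}
\bar{x}(\set{S}\setminus\set{I})\geq\dim\code{D}-\frac{x^{(0)}(\set{I})}{f}\geq\Bigl(1-\frac{\delta}{f}\Bigr)\dim\code{D}.
\end{equation}
If $\delta\geq f$, there is nothing to prove. Otherwise, $\bar{\bm{x}}/(1-\delta/f)$ satisfies \eqref{eq:cut}. Thus $\delta\geq(1-\delta/f)\Delta(\code{C})$, which is the claim.
\end{IEEEproof}

\begin{corollary}\label{cor:sym}
Every symmetric protocol, linear or not, has rate at most $\const{R}_{\mathsf{S}}+k/f$.
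\end{corollary}
\begin{IEEEproof}
Use $\bar{x}_l\leq\delta/n$ in \eqref{eq:avg}, for a subcode that attains $\rho(\code{C})$.
\end{IEEEproof}

Thus, as $f\to\infty$, nonlinearity can help only in combination with asymmetry.

\section{Protocol~D: A Nonlinear PIR Protocol}

We begin with an example that shows where the saving comes from.

\subsection{A Motivating Example}

\begin{example}\label{ex:73}
Let $p$ be a prime and $5<\tau<p$. Consider the $[7,3]$ code over $\GF(p)$ with codewords
\begin{equation*}
\bigl(z_1,z_2,P(1),\ldots,P(5)\bigr),
\end{equation*}
where $\deg P\leq1$ and $z_1+z_2=P(\tau)$. To cancel an interfering codeword at the first two nodes, the user needs $P(\tau)$. Interpolation obtains it from two full symbols. However, for suitable constants $v_i$,
\begin{equation*}
\tau^jP(\tau)=\sum_{i=1}^5 i^j\,v_iP(i),\qquad j=0,1,2,3.
\end{equation*}
The coefficients $i^j$ are small integers. So approximations modulo one of the five numbers $v_iP(i)/p$ give almost equally precise approximations of the four numbers $\tau^jP(\tau)/p$. For large $\tau$, each digit of $P(\tau)$ then costs about $5/4$ digits of download instead of two. Theorem~\ref{thm:explicit} will show that $\Clin_\infty=1/2$, whereas $\const{C}_\infty\to12/23$ for a suitable $\tau$ as $p\to\infty$.
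\end{example}

\subsection{The General Protocol}

The rate of the protocol depends on the following structure in the dual code.

\begin{definition}\label{def:align}
Let $K,L,M\in\mathbb{N}$ with $M^L>4$. A \emph{$(K,L,M)$-alignment} of $\code{C}$ consists of subcodes $\code{D}_0\subset\cdots\subset\code{D}_k=\code{C}$ with $\dim\code{D}_s=s$, sets $\set{U}_1,\ldots,\set{U}_n\subseteq\GF(q)$, and, for each $s\in\Nat{k}$, words $\bm{w}_{s,1},\ldots,\bm{w}_{s,Ls}\in\code{C}^\perp$, subject to two conditions.
\begin{enumerate}
\item Each of these words $\bm{w}$ can be written as $w_l=\sum_{\alpha\in\set{U}_l}\lambda_{l,\alpha}\alpha$, $l\in\Nat{n}$, with integers $\lambda_{l,\alpha}$ such that $\sum_{l,\alpha}|\lambda_{l,\alpha}|\leq K$.
\item If $\bm{c}\in\code{D}_s\setminus\code{D}_{s-1}$ and $\bm{a}\in\mathbb{Z}^{Ls}$ is nonzero with all $|a_i|<M$, then the supports of $\bm{c}$ and $\sum_ia_i\bm{w}_{s,i}$ intersect.
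\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:D}
Let $\code{C}$ be an $[n,k]$ code over a finite field of characteristic $p$ that has a $(K,L,M)$-alignment, and let $B=\min\{p,6kKLM\}$. Then, for every $f$,
\begin{equation}\label{eq:rateD}
\const{C}_f(\code{C})\geq\frac{k}{\sum_l|\set{U}_l|}\cdot\frac{L\log M-\log4}{\log B}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\psi(y)=\Tr(y)/p\in\mathbb{R}/\mathbb{Z}$, where $\Tr$ is the trace to $\GF(p)$. This map is additive. Let $\|\cdot\|$ be the distance to zero in $\mathbb{R}/\mathbb{Z}$.

\emph{Queries.} The protocol uses fixed vectors $\bm{e}_{t,l}\in\GF(q)^\beta$, $t\in\Nat{T}$, $l\in\Nat{n}$, which are chosen below. As in \cite{TGE,KLRG}, the user draws independent uniform vectors $\bm{u}_1,\ldots,\bm{u}_T\in\GF(q)^{\beta f}$. For each $t$, node $l$ receives $\bm{u}_t$ with $\bm{e}_{t,l}$ added in the positions of file $m$. Each query is uniform, so privacy holds.

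\emph{Responses.} Node $l$ computes the inner product $y_{t,l}$ of the $t$-th vector with its content. For each $t$ and each $\alpha\in\set{U}_l$, it reports which of the $B$ arcs $[i/B,(i+1)/B)$ contains $\psi(\alpha y_{t,l})$. This takes $\lceil T|\set{U}_l|\log_qB\rceil$ symbols.

\emph{Recovery.} Suppose that two databases give the same responses to the same queries, but that their $\beta\times n$ code arrays for file $m$ differ by $\bm{Z}\neq\bm{0}$. Let $s$ be the least index such that all rows of $\bm{Z}$ lie in $\code{D}_s$. Let $\bm{z}_l$ be the $l$-th column of $\bm{Z}$, and put $\bm{v}_t=(\langle\bm{e}_{t,l},\bm{z}_l\rangle)_{l\in\Nat{n}}$.

The difference $\bm{y}'_t$ of the two vectors $(y_{t,l})_l$ lies in $\bm{v}_t+\code{C}$. Equal responses imply $\|\psi(\alpha y'_{t,l})\|\leq1/(6kKLM)$ for all $\alpha\in\set{U}_l$; if $B=p$, this distance is zero. For $\bm{a}\in\{0,\ldots,M-1\}^{Ls}$, let $\bm{w}_{\bm{a}}=\sum_ia_i\bm{w}_{s,i}\in\code{C}^\perp$. Then $\langle\bm{w}_{\bm{a}},\bm{v}_t\rangle=\langle\bm{w}_{\bm{a}},\bm{y}'_t\rangle$, and Condition~1 gives $\|\psi(\langle\bm{w}_{\bm{a}},\bm{v}_t\rangle)\|\leq1/6$. Taking real parts, we obtain, for every $t$,
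\begin{equation}\label{eq:bias}
\Bigl|M^{-Ls}\sum_{\bm{a}}\exp\bigl(2\pi\mathrm{i}\,\psi(\langle\bm{w}_{\bm{a}},\bm{v}_t\rangle)\bigr)\Bigr|\geq\frac12 .
\end{equation}
It therefore suffices to choose the $\bm{e}_{t,l}$ so that no nonzero code array $\bm{Z}$ satisfies \eqref{eq:bias} for all $t$.

Choose them independently and uniformly. For fixed $\bm{Z}$, the $\bm{v}_t$ are independent and uniform among the vectors supported in $\set{S}=\{l:\bm{z}_l\neq\bm{0}\}$. Some row of $\bm{Z}$ lies in $\code{D}_s\setminus\code{D}_{s-1}$, so by Condition~2 the $\bm{w}_{\bm{a}}$ have distinct restrictions to $\set{S}$. By orthogonality of characters, the left side of \eqref{eq:bias} has mean square $M^{-Ls}$. Hence \eqref{eq:bias} has probability at most $4M^{-Ls}\leq(4M^{-L})^s$.

The expected number of arrays that satisfy \eqref{eq:bias} for all $t$ is thus at most $\sum_{s=1}^k\bigl(q^\beta(4M^{-L})^T\bigr)^s$. This is less than one for
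\begin{equation*}
T=\Bigl\lceil\frac{\beta\log q+\log2}{L\log M-\log4}\Bigr\rceil .
\end{equation*}
So a good choice exists, and it does not depend on $f$. Letting $\beta\to\infty$ gives \eqref{eq:rateD}.
\end{IEEEproof}

We refer to this protocol as Protocol~D. If $B=p$, its responses are traces, which are linear over the prime subfield. The next section uses prime fields and $B<p$, where the responses are not additive.

\section{Nonlinearity Helps: The Price of Linear Protocols}

In this section, we first compute both capacities for a family of codes. We then show that this family is the worst case for linear protocols.

\subsection{Linear Protocols Are Not Optimal in General}

Fix integers $n,k,\kappa$ with $1\leq\kappa\leq k-2$ and $\kappa(n-k)>k$. For a prime $p$, put
\begin{equation*}
r=n-k,\qquad n'=n-\kappa-1,\qquad\tau=\bigl\lfloor p^{1/(\kappa r^2)}\bigr\rfloor .
\end{equation*}
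We assume that $p$ is so large that $\tau>n'$. Let $\code{E}_p$ be the $[n,k]$ code over $\GF(p)$ with codewords
\begin{equation*}
\bigl(z_1,\ldots,z_{\kappa+1},P(1),\ldots,P(n')\bigr),
\end{equation*}
where $\deg P<k-\kappa$ and $z_1+\cdots+z_{\kappa+1}=P(\tau)$. We call $\set{T}=\Nat{\kappa+1}$ the \emph{top} nodes, and the other $n'$ nodes the \emph{bottom} nodes.

\begin{theorem}\label{thm:explicit}
For every $f$,
\begin{equation}\label{eq:linE}
\frac{1}{\kappa+1}\leq\Clin_f(\code{E}_p)\leq\frac{1+k/f}{\kappa+1}.
\end{equation}
On the other hand,
\begin{equation}\label{eq:nonlinE}
\lim_{p\to\infty}\const{C}_\infty(\code{E}_p)=\Bigl(\frac{\kappa(\kappa+1)}{k}+\frac{n-\kappa-1}{n-k}\Bigr)^{-1}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
We first describe the dual code. Lagrange interpolation gives nonzero constants $v_i$ such that $F(\tau)=\sum_{i=1}^{n'}v_iF(i)$ whenever $\deg F<n'$. If $g(\xi)$ has degree less than $r$, then $\deg(gP)<n'$. Hence
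\begin{equation}\label{eq:dual}
\bm{w}_g=\bigl(g(\tau),\ldots,g(\tau),-v_1g(1),\ldots,-v_{n'}g(n')\bigr)
\end{equation}
is a dual codeword. By a dimension count, every dual codeword has this form. A nonzero product $gP$ cannot vanish on all of $\Nat{n'}$, which gives the following fact.
\begin{itemize}
\item[($*$)] If $g\neq0$, then $\chi(\bm{w}_g)$ meets the support of every codeword with $P\neq0$.
\end{itemize}

\emph{1) Linear achievability.} The codewords with $P=0$ form a $[\kappa+1,\kappa]$ single parity-check code on $\set{T}$. By ($*$), the zeros of any other codeword form an independent set. An $s$-dimensional subcode that contains such a word therefore has at most $k-s$ common zeros, so its support has size at least $r+s$. Since $\frac{s}{r+s}\leq\frac{k}{r+k}<\frac{\kappa}{\kappa+1}$, we get $\rho(\code{E}_p)=\frac{\kappa}{\kappa+1}$. By \eqref{eq:known}, Protocol~A has rate $\frac1{\kappa+1}$.

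\emph{2) Linear converse.} Fix a linear protocol, let $\delta=\const{D}/\beta$, and define $\bm{x}^{(j)}$ by \eqref{eq:xj}. Suppose that file $j$ is requested, and fix the value of $Q$. Let $\set{V}_l\subseteq\GF(p)^{\beta(f-j)}$ be the span of the coefficient vectors that node $l$ applies to its symbols of files $j+1,\ldots,f$. Averaging over $Q$ gives $\EE\dim\set{V}_l=\beta x_l^{(j)}$.

Let $\bm{g}_l$ be the $l$-th column of a generator matrix. A vector $\bm{u}\in\set{V}_l$ defines the linear form $\bm{u}\otimes\bm{g}_l$ on these files. The column $\bm{g}_0=\sum_{l\in\set{T}}\bm{g}_l$ evaluates $P(\tau)$. Define
\begin{gather*}
\set{F}=\sum_{l\in\Nat{n}}\set{V}_l\otimes\bm{g}_l,\qquad
\set{F}_0=\sum_{l\notin\set{T}}\set{V}_l\otimes\bm{g}_l,\\
\Omega=\Bigl\{\bm{u}\in\bigcap_{l\in\set{T}}\set{V}_l:\ \bm{u}\otimes\bm{g}_0\in\set{F}_0\Bigr\},\qquad\omega=\dim\Omega .
\end{gather*}
A form $\sum_{l\in\set{T}}\bm{u}_l\otimes\bm{g}_l$ depends only on the polynomials $P$ of the stripes if and only if all $\bm{u}_l$ are equal. Consequently,
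\begin{equation}\label{eq:dimF}
\dim\set{F}=\dim\set{F}_0+\sum_{l\in\set{T}}\dim\set{V}_l-\omega .
\end{equation}

We claim that, regardless of the number of stripes,
\begin{equation}\label{eq:rigid}
\dim\set{F}_0\geq(k-\kappa)\omega .
\end{equation}
Assume $\omega>0$. Choose a basis of $\set{F}_0$ from the union of the spaces $\set{V}_l\otimes\bm{g}_l$, $l\notin\set{T}$. Let the rows of $\bm{M}_0$ be a basis of $\Omega$. Expanding the corresponding forms in the chosen basis of $\set{F}_0$ gives matrices $\bm{M}_1,\ldots,\bm{M}_{n'}$ with $\sum_{i=1}^{n'}\rank\bm{M}_i\leq\dim\set{F}_0$ and
\begin{equation*}
P(\tau)\bm{M}_0=\sum_{i=1}^{n'}P(i)\bm{M}_i\quad\text{whenever }\deg P<k-\kappa .
\end{equation*}
Applying \eqref{eq:dual} entry by entry, we find a matrix polynomial $\bm{F}(\xi)$ of degree less than $r$ with $\bm{F}(\tau)=\bm{M}_0$ and $v_i\bm{F}(i)=\bm{M}_i$. Some $\omega\times\omega$ minor of $\bm{F}(\xi)$ is nonzero at $\tau$. This minor has degree at most $\omega(r-1)$, and it vanishes at $i$ with multiplicity at least $\omega-\rank\bm{M}_i$. Therefore $\sum_{i=1}^{n'}\rank\bm{M}_i\geq\omega(n'-r+1)=\omega(k-\kappa)$, which proves \eqref{eq:rigid}.

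Since $\dim\set{V}_l\geq\omega$ for $l\in\set{T}$, \eqref{eq:dimF} and \eqref{eq:rigid} give $\dim\set{F}\geq k\omega$. Hence
\begin{equation}\label{eq:Dlin}
\const{D}\geq\HH(A\mid Q,\bm{X}^{<j})=\beta k+\EE\dim\set{F}\geq\beta k+k\,\EE\,\omega .
\end{equation}
To bound $\EE\,\omega$, let $Y$ list the polynomials $P$ of the stripes of file $j$. Recovery gives
\begin{align*}
\beta\kappa+\EE\dim\set{F}&=\HH(A\mid Q,\bm{X}^{<j},Y)\\
&\leq\beta x^{(j-1)}(\set{T})+\EE\dim\set{F}_0 .
\end{align*}
By \eqref{eq:dimF}, this says that $\EE\,\omega\geq\beta\bigl(\kappa-x^{(j-1)}(\set{T})+x^{(j)}(\set{T})\bigr)$. We substitute this in \eqref{eq:Dlin} and average over $j\in\Nat{f}$. The sum telescopes, leaving $\delta\geq k(\kappa+1)-k\delta/f$. This is the upper bound in \eqref{eq:linE}.

\emph{3) Nonlinear achievability.} Let $L=r^2$, $M=\tau$, and $K=\kappa+1+(n')^r$. Choose a set $\set{A}\subseteq\{0,\ldots,\kappa r^2-r\}$ of size $kr$ that contains all $\kappa r$ multiples of $r$ in this range. This is possible because $\kappa<k\leq\kappa r-1$. Put
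\begin{align*}
\set{U}_l&=\{\tau^b:0\leq b<\kappa L\},&&l\in\set{T},\\
\set{U}_{\kappa+1+i}&=\{v_i\tau^a:a\in\set{A}\},&&i\in\Nat{n'}.
\end{align*}
The $kL$ words $\bm{w}_g$ with $g=\tau^a\xi^j$, $a\in\set{A}$, $0\leq j<r$, satisfy Condition~1 of Definition~\ref{def:align}.

Take any chain of subcodes in which $\code{D}_\kappa$ is the subcode $P=0$. For $s\leq\kappa$, select $Ls$ of these words with $a$ a multiple of $r$, so that the exponents $a+j$ are distinct. For $s>\kappa$, select any $Ls$ of them.

Consider a nonzero integer polynomial of degree less than $\kappa L$ whose coefficients are less than $\tau$ in absolute value. Its value at $\tau$ is a nonzero integer of absolute value less than $\tau^{\kappa L}\leq p$, so it is nonzero in $\GF(p)$. It follows that each combination in Condition~2 equals $\bm{w}_g$ for some $g\neq0$, and that $g(\tau)\neq0$ if $s\leq\kappa$. Condition~2 now holds by \eqref{eq:dual} for $s\leq\kappa$, and by ($*$) for $s>\kappa$.

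We have $\sum_l|\set{U}_l|=L\Delta_0$, where $\Delta_0=\kappa(\kappa+1)+n'k/r$. As $p\to\infty$, $M$ tends to infinity while $K$ and $L$ stay fixed. Theorem~\ref{thm:D} therefore gives $\liminf_p\const{C}_\infty(\code{E}_p)\geq k/\Delta_0$, which is the right side of \eqref{eq:nonlinE}.

\emph{4) General converse.} For the subcode $P=0$, \eqref{eq:cut} gives $x_l\geq\kappa$ at each top node. The top nodes together with any $k-\kappa-1$ bottom nodes form an information set of $\code{E}_p$. So \eqref{eq:cut} also gives weight at least $k$ to any $r$ bottom nodes. Thus $\Delta(\code{E}_p)\geq\Delta_0$, and Theorem~\ref{thm:converse} completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor:extreme}
For every $\epsilon>0$, there are $n$ and $k$ such that every sufficiently large prime field has an $[n,k]$ code with $\const{C}_f\geq1-\epsilon$ for all $f$, and $\Clin_f\leq\epsilon$ for all $f\geq k$.
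\end{corollary}
\begin{IEEEproof}
In Theorem~\ref{thm:explicit}, take $\kappa$ large, $k=\kappa^3$, and $n=k^2$.
\end{IEEEproof}

\subsection{The Exact Worst Case}

Codes with $d_1^{\code{C}}=1$ have asymptotic capacity zero by Theorem~\ref{thm:converse}, so we leave them out.

\begin{theorem}\label{thm:price}
For every $k\geq3$,
\begin{equation*}
\sup_{\code{C}}\frac{\const{C}_\infty(\code{C})}{\Clin_\infty(\code{C})}
=\Gamma(k)\triangleq\max_{\kappa\in\mathbb{N}}\frac{k(\kappa+1)}{k+\kappa(\kappa+1)},
\end{equation*}
where $\code{C}$ ranges over the codes of dimension $k$ and minimum distance at least two, of all lengths and over all finite fields. The supremum over prime fields is the same. Moreover, $\Gamma(k)=\frac12\sqrt{k}+O(1)$.
\end{theorem}
\begin{IEEEproof}
Put $\phi(\kappa)=\frac1{\kappa+1}+\frac\kappa k$, so that $1/\Gamma(k)=\min_\kappa\phi(\kappa)$. This minimum is $2/\sqrt{k}+O(1/k)$, which gives the last claim. It is attained at some $\kappa\leq k-2$, because $\phi(1)<1$ and $\phi(\kappa)\geq1$ for $\kappa\geq k-1$. With this $\kappa$, the ratio in Theorem~\ref{thm:explicit} tends to $\Gamma(k)$ as $p\to\infty$ and then $n\to\infty$.

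For the upper bound, Theorem~\ref{thm:converse} shows that it suffices to prove
\begin{equation}\label{eq:goal}
\eta\triangleq\Clin_\infty(\code{C})\,\Delta(\code{C})/k'\geq1/\Gamma(k)
\end{equation}
for every code of dimension $k'\leq k$ and minimum distance at least two. We use induction on $k'$.

Let $\bm{x}$ attain $\Delta(\code{C})$. Let $\code{D}$ be a subcode of dimension $s$, with support $\set{S}$ of size $d$, such that $s/d=\rho\triangleq\rho(\code{C})$. For each independent set $\set{J}$, \eqref{eq:cut} applied to $\code{C}$ gives $\Delta(\code{C})\geq k'+x(\set{J})$. So Protocol~A yields
\begin{equation}\label{eq:eta}
\eta\geq(1-\rho)\bigl(1+x(\set{J})/k'\bigr).
\end{equation}
Since $\rho(\code{D})=s/d$, Lemma~\ref{lem:packing} provides $d$ information sets of $\code{D}$ that cover each coordinate of $\set{S}$ at most, and hence exactly, $s$ times. Averaging \eqref{eq:cut} over them gives $(1-\rho)x(\set{S})\geq s$. One of them has weight at least $\rho\,x(\set{S})$. Using it in \eqref{eq:eta}, we get
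\begin{equation}\label{eq:eta2}
\eta\geq1-\rho(1-s/k')\geq1-\rho(1-s/k).
\end{equation}
If $\code{D}=\code{C}$, then $\eta\geq1$. This includes the case $k'=1$.

Suppose next that $\code{D}\neq\code{C}$ and that the restriction of $\code{C}$ to $\set{S}$ has dimension $s$. Then $\code{C}=\code{D}\oplus\code{D}'$ with disjoint supports, and $\Delta(\code{C})\geq\Delta(\code{D})+\Delta(\code{D}')$. Linear protocols for the two summands can be run side by side, as in Protocol~B of \cite{LKRG}, and their downloads per stripe add. So \eqref{eq:goal} follows by induction.

Otherwise, $\set{S}$ contains an independent set $\set{J}$ of size $s+1$. There are four cases.
\begin{itemize}
\item If $d=s+1$, then $\set{J}=\set{S}$, and \eqref{eq:eta} gives $\eta\geq\phi(s)$.
\item If $s=1$ and $d=3$, then $x(\set{J})\geq1$ by \eqref{eq:cut}. So \eqref{eq:eta} gives $\eta\geq\frac23+\frac2{3k}\geq\phi(1)$.
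\item If $s=1$ and $d\geq4$, then \eqref{eq:eta2} gives $\eta\geq\frac34+\frac1{4k}\geq\phi(1)$, since $k\geq3$.
\item If $s\geq2$ and $d\geq s+2$, then \eqref{eq:eta2} gives $\eta\geq\frac2{s+2}+\frac{s^2}{(s+2)k}$. For $s\neq3$ this is at least $\phi(\lceil s/2\rceil)$, because $\lceil s/2\rceil\leq s^2/(s+2)$. For $s=3$ it is at least $\frac25\phi(1)+\frac35\phi(2)$.
\end{itemize}
In each case \eqref{eq:goal} holds.
\end{IEEEproof}

\section{PIR Capacity for Random Chained Codes}

In this section, we show that Protocol~D approaches the capacity for codes of every weight hierarchy. Fix integers $2\leq d_1<\cdots<d_k=n$, and put $d_0=0$ and $\bm{d}=(d_1,\ldots,d_k)$. We omit $d_1=1$, for which the asymptotic capacity is zero.

\begin{definition}
The \emph{random $\bm{d}$-chained code} over $\GF(q)$ is generated by the $k\times n$ matrix $\bm{G}$ whose entries $g_{s,l}$ are independent and uniform for $l\leq d_s$, and zero for $l>d_s$.
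\end{definition}

Up to a permutation of the coordinates, every code with weight hierarchy $\bm{d}$ that satisfies the chain condition of \cite{WY} has a generator matrix of this shape. Let $\Delta(\bm{d})$ be the minimum of $x_1+\cdots+x_n$ subject to $x_1\geq\cdots\geq x_n\geq0$ and
\begin{equation}\label{eq:lp}
x_{s+1}+\cdots+x_{d_s}\geq s,\qquad s\in\Nat{k}.
\end{equation}

\begin{theorem}\label{thm:generic}
Fix $\bm{d}$ and $\epsilon>0$. With probability $1-O(1/q)$, the random $\bm{d}$-chained code $\code{C}$ has dimension $k$ and weight hierarchy $\bm{d}$, and satisfies
\begin{equation*}
\frac{k}{\Delta(\bm{d})}-\epsilon\leq\const{C}_f(\code{C})\leq\frac{k}{\Delta(\bm{d})}+\frac kf\qquad\text{for all }f.
\end{equation*}
The implied constant depends only on $\bm{d}$ and $\epsilon$. In particular, $\const{C}_\infty(\code{C})\to k/\Delta(\bm{d})$ in probability as $q\to\infty$ through all prime powers.
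\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:converse} proves the claim about the weight hierarchy and the upper bound. Appendix~\ref{app:ach} proves the lower bound.
\end{IEEEproof}

Appendix~\ref{app:converse} also shows that the following greedy rule gives a vector that attains $\Delta(\bm{d})$. Start from $a=0$. While $a<k$, compute
\begin{equation}\label{eq:greedy}
y=\max_{s>a}\ \frac{s-\sum_{l=s+1}^{d_a}x_l}{d_s-\max\{s,d_a\}},
\end{equation}
where an empty sum is zero. Let $b$ be the largest maximizer, set $x_l=y$ for $d_a<l\leq d_b$, and replace $a$ by $b$. We call the successive values of $a$, including $0$ and $k$, \emph{breakpoints}.

\begin{example}
For the MDS hierarchy $d_s=n-k+s$, the rule gives $x_l=k/(n-k)$ and the known capacity $1-k/n$. For $\bm{d}=(2,3,5)$, it gives $\bm{x}=(2,2,2,\frac32,\frac32)$ and capacity $1/3$. The $[5,3]$ direct sum in \cite[Ex.~2]{LKRG} has the same hierarchy and achieves the rate $3/8$. So the formula does not extend to every code with a given hierarchy.
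\end{example}

\section{Numerical Results}

Table~\ref{tab:explicit} evaluates Theorem~\ref{thm:explicit}. Its first row is the code of Example~\ref{ex:73}. For each of these codes, Protocol~A is asymptotically optimal among linear protocols, and Protocol~D is strictly better for large $p$. Table~\ref{tab:generic} compares the capacity in Theorem~\ref{thm:generic} with the rates in \eqref{eq:known} and with the asymptotic MDS-PIR capacity.

\begin{table}[!t]
\caption{Asymptotic capacities of $\code{E}_p$ as $p\to\infty$}
\label{tab:explicit}
\centering
\begin{tabular}{@{}lccccc@{}}
\toprule
$[n,k]$ & $\kappa$ & $\Clin_\infty$ & $\const{C}_\infty$ & Ratio & $\Gamma(k)$\\
\midrule
$[7,3]$ & $1$ & $0.5$ & $0.5217$ & $1.043$ & $1.2$\\
$[32,16]$ & $3$ & $0.25$ & $0.4$ & $1.6$ & $2.286$\\
$[200,100]$ & $9$ & $0.1$ & $0.3571$ & $3.571$ & $5.263$\\
$[1000,100]$ & $9$ & $0.1$ & $0.5$ & $5$ & $5.263$\\
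\bottomrule
\end{tabular}
\end{table}

\begin{table}[!t]
\caption{Asymptotic PIR rates for random chained codes as $q\to\infty$}
\label{tab:generic}
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
$\bm{d}$ & $\const{R}_{\mathsf{S}}$ & $\const{R}_{\mathsf{A}}$ & $k/\Delta(\bm{d})$ & $1-k/n$\\
\midrule
$(2,3,5)$ & $0.3$ & $0.3333$ & $0.3333$ & $0.4$\\
$(2,6,7)$ & $0.4286$ & $0.5$ & $0.5217$ & $0.5714$\\
$(2,3,8,9,10)$ & $0.25$ & $0.3333$ & $0.3846$ & $0.5$\\
$(2,3,7,8,14,15)$ & $0.2$ & $0.3333$ & $0.4$ & $0.6$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We showed that nonlinear responses can raise the PIR rate of a linear storage code from almost zero to almost one. For each dimension $k\geq3$, the worst-case ratio of the asymptotic capacities is exactly $\Gamma(k)$. The same protocol, together with a converse for all linear codes, gives the asymptotic capacity of random chained codes over large fields. Our separation uses large primes, and we do not know whether nonlinearity helps for binary codes. For finite $f$, our upper bounds carry an extra term of at most $k/f$.

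\appendices

\section{Proof of Theorem~\ref{thm:generic}: Converse}\label{app:converse}

Let $\code{D}_s$ be the span of the first $s$ rows of $\bm{G}$. Consider the minors of $\bm{G}$ on rows $a+1,\ldots,b$ and columns $l_{a+1}<\cdots<l_b$, where $l_s\leq d_s$ for all $s$. Each is a nonzero polynomial in the free entries. By the Schwartz--Zippel lemma, all of them are nonzero with probability $1-O(1/q)$. We assume this throughout this appendix. Then $\dim\code{D}_b=b$, and a $b$-subset $\set{I}$ of $\Nat{d_b}$ is an information set of $\code{D}_b$ whenever
\begin{equation}\label{eq:info}
|\set{I}\cap\Nat{d_s}|\geq s\quad\text{for all }s\leq b .
\end{equation}

\begin{lemma}\label{lem:zeros}
Let $\bm{c}\in\code{D}_b\setminus\code{D}_{b-1}$. Then $\set{Z}=\Nat{d_b}\setminus\chi(\bm{c})$ lies in an information set of $\code{D}_b$. Consequently, if $\bm{w}\in\code{C}^\perp$ does not vanish on $\Nat{d_b}$, then $\chi(\bm{w})$ meets $\chi(\bm{c})$.
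\end{lemma}
\begin{IEEEproof}
We claim that $|\set{Z}\setminus\Nat{d_a}|<b-a$ for $0\leq a<b$. If not, take the largest $a$ for which this fails, and pick $l_{a+1}<\cdots<l_b$ in $\set{Z}\setminus\Nat{d_a}$. By the choice of $a$, we have $l_s\leq d_s$ for all $s$, so the corresponding minor is nonzero. The first $a$ rows vanish on these columns, and so does $\bm{c}$. Hence $\bm{c}\in\code{D}_a$, a contradiction.

Now extend $\set{Z}$ to a $b$-set $\set{I}$ by adding the smallest missing coordinates. For each $s\leq b$, either all added coordinates lie in $\Nat{d_s}$, or $\Nat{d_s}\subseteq\set{I}$. In both cases \eqref{eq:info} holds. Finally, the restriction of $\bm{w}$ to $\Nat{d_b}$ is a nonzero vector orthogonal to $\code{D}_b$, so it cannot be supported in $\set{I}$.
\end{IEEEproof}

Let $\code{D}$ be an $s$-dimensional subcode, and let $b$ be least with $\code{D}\subseteq\code{D}_b$. By Lemma~\ref{lem:zeros}, $\code{D}$ has at most $b-s$ common zeros in $\Nat{d_b}$. So $|\chi(\code{D})|\geq d_b-b+s\geq d_s$. Thus $\chi(\code{D}_s)=\Nat{d_s}$, and the weight hierarchy is $\bm{d}$.

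The upper bound in Theorem~\ref{thm:generic} follows from Theorem~\ref{thm:converse} and the next lemma.

\begin{lemma}\label{lem:greedy}
The greedy vector $\bm{x}$ is positive, rational, and nonincreasing, and it satisfies \eqref{eq:lp}. Moreover, $\Delta(\code{C})\geq x(\Nat{n})=\Delta(\bm{d})$.
\end{lemma}
\begin{IEEEproof}
The number $y$ in \eqref{eq:greedy} is the least common value of the entries $x_l$, $l>d_a$, for which \eqref{eq:lp} holds for all $s>a$. Hence the successive values of $y$ do not increase, and \eqref{eq:lp} holds, with equality at the breakpoints. The numerators in \eqref{eq:greedy} are at least $s-a$, so $y>0$.

Let $\bm{x}'$ be any vector with $x'(\Nat{d_b}\setminus\set{I})\geq b$ for all $b$ and all $b$-sets $\set{I}$ that satisfy \eqref{eq:info}. The feasible vectors of both linear programs have this property. It thus suffices to prove $x'(\Nat{d_b})\geq x(\Nat{d_b})$ for every breakpoint $b$. We use induction, starting from $b=0$.

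For a breakpoint $b>0$, let $a<a'$ be the consecutive breakpoints with $d_a<b\leq d_{a'}$. Then $a'\leq b$. Put $\lambda=(b-d_a)/(d_{a'}-d_a)$. Let $z_l=1$ for $l\leq d_a$, let $z_l=\lambda$ for $d_a<l\leq d_{a'}$, and let $z_l=0$ otherwise. We claim that
\begin{equation}\label{eq:z}
z(\Nat{d_s})\geq s\quad\text{for all }s\leq b .
\end{equation}
This is clear if $s\leq d_a$ or $s\geq a'$. Suppose that $d_a<s<a'$, and let $y$ be the value of $x_l$ for $d_a<l\leq d_{a'}$. Then $y(d_s-s)\geq s$ and $y(d_{a'}-a')=a'$, so
\begin{equation*}
\frac{d_s-s}{s-d_a}\geq\frac{s}{y(s-d_a)}\geq\frac{a'}{y(a'-d_a)}=\frac{d_{a'}-a'}{a'-d_a}.
\end{equation*}
Adding one and inverting gives $\frac{s-d_a}{d_s-d_a}\leq\frac{a'-d_a}{d_{a'}-d_a}\leq\lambda$, which is \eqref{eq:z}.

Let $\theta$ be uniform on $[0,1)$, and let $\set{I}$ be the set of those $l$ with $\lfloor z(\Nat{l})+\theta\rfloor>\lfloor z(\Nat{l-1})+\theta\rfloor$. This set has size $b$, contains $l$ with probability $z_l$, and satisfies \eqref{eq:info} by \eqref{eq:z}. Averaging over $\theta$ gives
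\begin{equation*}
x'(\Nat{d_b})\geq b+(1-\lambda)\,x'(\Nat{d_a})+\lambda\,x'(\Nat{d_{a'}}).
\end{equation*}
The vector $\bm{x}$ satisfies the same relation with equality, since for $\bm{x}$ the right side equals $b+x(\Nat{b})$. If $a'<b$, the induction hypothesis applies directly. If $a'=b$, then $\lambda<1$, and we first move the last term to the left.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:generic}: Achievability}\label{app:ach}

We construct an alignment in which $|\set{U}_l|$ is proportional to the greedy value $x_l$. Choose $J\in\mathbb{N}$ so that all $h_l=Jx_l$ are integers, and put $\sigma(l)=h_1+\cdots+h_l$. Then $h_1\geq\cdots\geq h_n\geq1$, $\sigma(n)=J\Delta(\bm{d})$, and
\begin{equation}\label{eq:sigma}
\sigma(d_s)\geq\sigma(s)+Js,\qquad s\in\Nat{k}.
\end{equation}

\subsection{A Polynomial Generator Matrix}

Call a $k\times n$ matrix \emph{banded} if row $s$ is supported in $\{s,\ldots,d_s\}$. The matrices $\bm{G}$ with nonzero leading principal minors are exactly the products of a lower unitriangular matrix and a banded matrix with nonzero diagonal. The factors are unique, and the banded factor defines the same chain $(\code{D}_s)$. So, up to $O(1/q)$ in total variation, this chain is generated by a banded matrix with independent uniform entries.

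We obtain such a matrix as follows. Let $\tau$ and $\gamma_{s,l,i}$ be indeterminates, and let $\tilde{\bm{G}}$ be the banded matrix with entries
\begin{equation*}
\tilde{g}_{s,l}=\sum_{i=0}^{h_s-h_l}\gamma_{s,l,i}\,\tau^i,\qquad s\leq l\leq d_s .
\end{equation*}
Substituting independent uniform elements of $\GF(q)$ for all indeterminates makes these entries independent and uniform, because of the terms $\gamma_{s,l,0}$.

If $\deg_\tau w_l<h_l$ for all $l$, then $\deg_\tau\sum_l\tilde{g}_{s,l}w_l<h_s$ for all $s$. Let $\bm{\Phi}$ be the $\sigma(k)\times\sigma(n)$ matrix of this map on the coefficients of the powers of $\tau$. Its rows are indexed by pairs $(s,j')$ with $0\leq j'<h_s$, and its columns by pairs $(l,j)$ with $0\leq j<h_l$. The corresponding entry is $\gamma_{s,l,j'-j}$ if that variable exists, and zero otherwise.

\begin{lemma}\label{lem:rank}
For every field $\mathbb{K}$ and every $b\in\Nat{k}$, the columns of $\bm{\Phi}$ with $l>d_b$ have rank at least $\sigma(k)-\sigma(d_b)+Jb$ over $\mathbb{K}(\gamma)$.
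\end{lemma}
\begin{IEEEproof}
Assume that the bound is positive. It suffices to reach it for one specialization of the $\gamma$'s. All intervals below are intervals of integers.

Identify row $(s,j')$ with the point $\sigma(s-1)+j'$. The rows with first index $s$ then form the interval $P_s=[\sigma(s-1),\sigma(s))$. Give each $l>d_b$ the window
\begin{equation*}
W_l=\bigl[\sigma(l-1)-Jb,\ \sigma(l)-Jb\bigr).
\end{equation*}
The windows are disjoint. By \eqref{eq:sigma}, they cover $R=[\sigma(d_b)-Jb,\sigma(k))$, which is a set of rows of the required size.

If $W_l$ meets $P_s$, then $s\leq l\leq d_s$. Indeed, $\sigma(s-1)<\sigma(l)$ gives $s\leq l$. If $l>d_s$, then \eqref{eq:sigma} for the index $\max\{s,b\}$ gives $\sigma(l-1)-Jb\geq\sigma(s)$, so the two intervals are disjoint. In particular, $h_l\leq h_s$ whenever $W_l$ meets $P_s$.

Consider a window $W_l$ that meets $R$, and let $P_s$ contain its first point.
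\begin{itemize}
\item If $W_l\subseteq P_s$, set $\tilde{g}_{s,l}=\tau^i$, where $i$ is the offset of $W_l$ in $P_s$. This matches the columns $(l,j)$ with the rows in $W_l$.
\item Otherwise, the last $u$ points of $W_l$ lie beyond $P_s$, where $0<u<h_l$. Set $\tilde{g}_{s,l}=\tau^{h_s-h_l}$. This matches the columns $(l,j)$, $j\geq u$, with the rows in $W_l\cap P_s$. If $s<k$, the last $u$ points are the first $u$ points of $P_{s+1}$. We then also set $\tilde{g}_{s+1,l}=1$, which matches them with the columns $(l,j)$, $j<u$.
\end{itemize}
Set all other entries of $\tilde{\bm{G}}$ to zero. The specialized $\bm{\Phi}$ is a $0$--$1$ matrix whose bipartite graph has a matching that covers $R$.

The graph that joins $l$ to $s$ when $\tilde{g}_{s,l}\neq0$ is a forest. This is because each $l$ is joined to at most two indices $s$, which are consecutive, and at most one window crosses each boundary. The graph of $\bm{\Phi}$ maps to this forest, and the map is injective on the neighbors of each vertex, since the entries $\tilde{g}_{s,l}$ are monomials. Hence the graph of $\bm{\Phi}$ is also a forest. A forest has at most one perfect matching, so the submatrix on $R$ and its matched columns has determinant $\pm1$.
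\end{IEEEproof}

\subsection{The Alignment}

Let $\mu_N$ be the number of monomials of degree at most $N$ in the $\gamma$'s. Then $\mu_{N+1}/\mu_N\to1$. Let $\tilde{\set{U}}_l$ consist of the $\mu_Nh_l$ products of such a monomial with $\tau^j$, $0\leq j<h_l$. For a field $\mathbb{K}$, let $\set{W}$ be the $\mathbb{K}$-space of all vectors $\bm{w}$ with $w_l\in\mathrm{span}_{\mathbb{K}}\,\tilde{\set{U}}_l$ and $\tilde{\bm{G}}\bm{w}^{\mathsf{T}}=\bm{0}$. Counting unknowns and equations gives
\begin{equation*}
\dim\set{W}\geq\mu_N\,\sigma(n)-\mu_{N+1}\,\sigma(k).
\end{equation*}

An element of $\set{W}$ that vanishes on $\Nat{d_b}$ is a relation among the columns in Lemma~\ref{lem:rank}, with coefficients of degree at most $N$ in $\mathbb{K}[\gamma]$. It is determined by its coefficients outside a maximal linearly independent set of these columns. Such elements therefore form a space of dimension at most $\mu_N(\sigma(n)-\sigma(k)-Jb)$. So the restriction of $\set{W}$ to $\Nat{d_b}$ has dimension at least $Lb$, where
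\begin{equation*}
L=\mu_NJ-(\mu_{N+1}-\mu_N)\,\sigma(k).
\end{equation*}
The number $L$ does not depend on $\mathbb{K}$. Given $\epsilon'\in(0,1)$, fix $N$ so that
\begin{equation*}
L>\frac{2}{\epsilon'}\quad\text{and}\quad\frac{L}{\mu_N\sigma(n)}\geq\frac{1-\epsilon'}{\Delta(\bm{d})}.
\end{equation*}
For each $b$, we can choose $\bm{w}_{b,1},\ldots,\bm{w}_{b,Lb}\in\set{W}$ whose restrictions to $\Nat{d_b}$ are linearly independent over $\mathbb{K}$.

First make this choice for $\mathbb{K}=\mathbb{Q}$, with integer coefficients. Let $K$ bound the sum of the absolute values of the coefficients of each chosen vector. Fix $M\geq2$ such that $p_0=6kKLM$ satisfies $\log M\geq(1-\epsilon')\log p_0$. None of these constants depends on $q$. Now let $p$ be the characteristic of $\GF(q)$.
\begin{itemize}
\item If $p>p_0$, reduce the chosen vectors modulo $p$. The coefficients of $\sum_ia_i\bm{w}_{b,i}$, with all $|a_i|<M$, are less than $p$ in absolute value. So a nonzero coefficient stays nonzero. Here $B=p_0$.
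\item If $p\leq p_0$, make the choice for $\mathbb{K}=\GF(p)$ instead. Replace $M$ by $p$, and $K$ by a bound for integer lifts of the new coefficients. Here $B=p$.
\end{itemize}

In both cases, each combination $\sum_ia_i\bm{w}_{b,i}$ in Condition~2 of Definition~\ref{def:align} has a coordinate in $\Nat{d_b}$ that is a nonzero polynomial over $\GF(p)$ of degree at most $N+h_1$. There are at most $k(2p_0)^{kL}$ combinations. By the Schwartz--Zippel lemma, with probability $1-O(1/q)$ all these polynomials remain nonzero after the random substitution.

Let $\set{U}_l$ be the image of $\tilde{\set{U}}_l$ under the substitution. The substituted vectors lie in $\code{C}^\perp$ and satisfy Condition~1. The conclusion of Lemma~\ref{lem:zeros} depends only on the chain $(\code{D}_s)$ and holds with probability $1-O(1/q)$, and it gives Condition~2. Since $\log4\leq2\log M$, Theorem~\ref{thm:D} yields
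\begin{equation*}
\const{C}_f(\code{C})\geq\frac{k(L-2)}{\mu_N\sigma(n)}\cdot\frac{\log M}{\log B}\geq(1-\epsilon')^3\frac{k}{\Delta(\bm{d})}
\end{equation*}
for every $f$. Taking $\epsilon'$ small enough completes the proof.

\end{document}
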